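\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Wsvm}{W_{\mathrm{SVM}}}
\newcommand{\Wls}{W_{\mathrm{LS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Benign Overfitting with Many Classes:\\ Far Fewer Dimensions than Samples Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees of benign overfitting for linear classifiers require the dimension $p$ to be at least of the order of the sample size $n$, and the multiclass guarantees require more as the number of classes $k$ grows. We show that under cross-entropy training a large number of classes has the opposite effect. We study Gaussian mixtures with label noise and a general well-conditioned covariance as $k\to\infty$, at the scale $p\asymp n\log k/k$ where the data first become separable. First, we prove that the multiclass support vector machine (SVM) is asymptotically equal to an explicit ridge discriminant that gives extra weight to the mislabeled samples. Second, we determine the exact boundary across which its limiting test error jumps from $0$ to $1$. In particular, the SVM can fit a constant fraction of wrong labels and be asymptotically Bayes optimal in dimension $p\sim\log^4 n$. Third, we find the exact boundaries for least squares and for the best separating classifier. In this regime the loss function matters: on a single distribution, cross-entropy can succeed and squared loss fail at one sample size, while the reverse holds at ten times that size.
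\end{abstract}

\section{Introduction}

A linear model can fit noisy training data exactly and still predict well. The accepted explanation is that the noise is spread over a number of directions much larger than the sample size. It was developed for regression \cite{BLLT20} and then for binary classification \cite{MNS21,CL21}.

Wang, Muthukumar and Thrampoulidis \cite{WMT21} extended this theory to $k$ classes. For isotropic Gaussian mixtures with $p\gtrsim k^3n\log(kn)$ and a signal that is not too strong, they showed that cross-entropy and squared loss lead to the same predictions. They then analyzed the multiclass SVM through the closed form of the minimum-norm interpolator (MNI). They left open the cases of growing $k$ and of anisotropic noise. Later work on growing $k$ \cite{SAS22,WS23} also concerns the MNI with $p\gg n$.

A classifier with many outputs is rarely in that regime. The last layer of an image or language model typically has far fewer input features than training examples. But it has $kp$ parameters, and a fraction $\eta$ of random wrong labels carries only about $\eta n\log k$ nats. Counting therefore allows such a classifier to overfit when $p\ll n$. Can this overfitting be benign? The existing methods cannot say, because the Gram matrix is singular and the MNI does not exist.

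We answer this question with exact constants. Suppose for illustration that the noise is isotropic and the means are orthogonal with norm $\|\mu\|$. At the scale $p\asymp n\log k/k$ and $\|\mu\|^2\asymp\log k$, the SVM fits every label and has vanishing test error when
\begin{equation}\label{eq:intro}
\frac{(1-\eta)A}{(1+A)(1+\eta A)}\,\|\mu\|^2>2\log k,
\qquad\text{where } A=\frac{(1-\eta)n\|\mu\|^2}{kp},
\end{equation}
with the ratio of the two sides bounded away from one. When the inequality is reversed, either the data are not separable or the error tends to one.

\subsection{Our Contributions}

\begin{itemize}
\item We identify the SVM throughout the separable phase (Theorem~\ref{thm:equiv}). Each of its rows is, on average and to leading order, a weighted class sum multiplied by $(\Sigma+\lambda I)^{-1}$. Three scalar equations determine the weights and $\lambda$.
\item We derive the exact condition for benign overfitting under a general well-conditioned covariance (Theorem~\ref{thm:benign}). It holds on a nonempty open set of parameters, although $p/n\to0$ and $p$ may be polylogarithmic in $n$.
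\item We derive the exact condition for least squares (Theorem~\ref{thm:ls}). Neither loss dominates the other, so the equivalence of losses fails in both directions.
\item We find when \emph{some} separating classifier generalizes (Theorem~\ref{thm:any}). Under label noise, the SVM falls short of this limit for every covariance that we allow.
\end{itemize}

The main technical step is an inequality that holds for all separating classifiers at once (Proposition~\ref{prop:key}). Informally, a classifier can inflate the score of each sample's own label, but it cannot push the largest competing score below its population value.

\subsection{Related Work}

\paragraph{Benign overfitting in linear classification}
Binary mixtures with label noise are analyzed in \cite{CL21,HVZ25,TCFB25}. With two classes, fitting a constant fraction of random labels already forces $p\gtrsim n$ \cite{Cov65}. The multiclass equivalence of \cite{WMT21} is extended to other losses in \cite{LM23}, again for $p\gg n$. Wu and Sahai \cite{WS23} prove a zero--one law for the MNI with polynomially many classes in a bi-level model, completing \cite{SAS22}. We know of no earlier proof that a linear max-margin classifier overfits a constant fraction of label noise benignly with $p=o(n)$.

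\paragraph{Exact asymptotics}
For fixed $k$ and $p\asymp n$, exact error formulas follow from Gaussian comparison or message passing \cite{MRSY19,TOS20,LSG21}, and resolvents of $\Sigma$ appear in such formulas too. The recent matrix min--max theorem of \cite{GMH27} also fixes the number of columns. These results do not cover $k\to\infty$ with $n/p\to\infty$, and our proofs do not use them.

\paragraph{Storage capacity}
For purely random labels, a cavity calculation of Gerl and Krey \cite{GK94}, following \cite{NR91}, predicts the capacity $n\approx kp/(2\log k)$ and the asymptotic optimality of Hebbian learning. Barnfield et al.\ \cite{BKN26} prove the analogous threshold for linear associative memories; see also \cite{GGM26}. These works concern storage and have no test error. Our feasible point, like that of \cite{BKN26}, is a Hebbian matrix followed by a small repair. Our repair step is a standard compressed sensing argument \cite{CT05}.

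\paragraph{Gaussian suprema}
Lemma~\ref{lem:cover} is a form of the soft covering argument of information theory \cite{Wyn75}. Lemma~\ref{lem:thin} is related to the sparsification of Gaussian suprema in \cite{DNOS24}. That work obtains sparsifiers of constant size by adding shifts. We need only a polylogarithmic reduction, but with no shifts, and we obtain it from isoperimetry.

\subsection{Organization}

Section~\ref{sec:setting} sets up the model. Section~\ref{sec:equiv} describes the SVM solution, and Section~\ref{sec:benign} gives the conditions for benign overfitting. Section~\ref{sec:proofs} proves the theorems, using three lemmas whose proofs are in Appendix~\ref{app}.

\paragraph{Notation}
Throughout, $L=2\log k$ and $m=n/k$. Limits are taken as $k\to\infty$, and ``w.h.p.'' means with probability tending to one. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over class and sample indices. We write $\|\cdot\|$ for the Euclidean or operator norm, $u_+=\max\{u,0\}$, $\gamma$ for the standard Gaussian measure on $\R^p$, and $Q$ for the standard normal tail function.

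\section{Problem setting}\label{sec:setting}

\subsection{Data model}

The $n$ training samples are independent. Sample $i$ has a true class $t_i$, uniform on $[k]$, and features
\[
x_i=\mu_{t_i}+\Sigma^{1/2}z_i,\qquad z_i\sim\mathcal N(0,I_p).
\]
Independently of $z_i$, its observed label $y_i$ equals $t_i$ with probability $1-\eta$ and is otherwise uniform on the other classes. The noise rate $\eta\in[0,1)$ is fixed.

\begin{assumption}[Many classes]\label{as:scale}
As $k\to\infty$, we have $m/L^2\to\infty$ and $nL/(kp)\to\alpha\in(0,\infty)$.
\end{assumption}

Thus $p/n\to0$ and $p/L^3\to\infty$. There is no other relation between $k$ and $p$. To describe the covariance and the means, let $R_\lambda=\Sigma(\Sigma+\lambda I)^{-1}$.

\begin{assumption}[Spectrum and incoherent means]\label{as:means}
The eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. On this interval there are a probability measure $\nu$ and a measure $\pi$ of total mass $\rho\in(0,\infty)$ such that, for each $\lambda\ge0$ and $\ell\in\{1,2\}$,
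\begin{gather*}
\frac{\tr R_\lambda^\ell}{p}\to\tau_\ell(\lambda):=\int\Big(\frac{\sigma}{\sigma+\lambda}\Big)^\ell d\nu(\sigma),
\qquad
\frac{\mu_c^T\Sigma^{-1}R_\lambda^\ell\mu_c}{L}\to\rho_\ell(\lambda):=\int\Big(\frac{\sigma}{\sigma+\lambda}\Big)^\ell d\pi(\sigma),
\end{gather*}
and $\mu_c^T\Sigma^{-1}R_\lambda^\ell\mu_j\to0$, uniformly in $c\ne j$.
\end{assumption}

For $\Sigma=I$ this says that $\|\mu_c\|^2=(\rho+o(1))L$ and $\mu_c^T\mu_j=o(1)$. It covers orthogonal means and simplex equiangular tight frames. Each proof uses at most two deterministic values of $\lambda$, so random means are allowed if the limits hold in probability. By Bernstein's inequality, independent means $\mu_c\sim\mathcal N(0,\rho L\Sigma/p)$ qualify with $\pi=\rho\nu$, even when $k\gg p$.

\subsection{Separability and classification error}

A matrix $W\in\R^{k\times p}$ with rows $w_c$ has \emph{margin} $\kappa$ if $(w_{y_i}-w_c)^Tx_i\ge\kappa$ for all $i$ and all $c\neq y_i$. It \emph{separates} the data if it has some positive margin. For a fresh sample $x$ with true class $t$, its \emph{test margin} is $w_t^Tx-\max_{c\ne t}w_c^Tx$. The error $\Err(W)$ is the probability, given $W$, that the test margin is nonpositive.

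No rule can predict a fresh noisy label with error below $\eta$ once $k$ is large. Hence $\Err(W)\to0$ implies asymptotic Bayes optimality for noisy test labels as well.

\subsection{Classification algorithms}

The multiclass SVM $\Wsvm$ minimizes $\|W\|_F$ among matrices with margin $1$. On separable data it is the limiting direction of gradient descent on the cross-entropy loss \cite{SHN18}. The least-squares classifier $\Wls$ minimizes $\sum_i\|Wx_i-e_{y_i}\|^2$, where $e_c$ is the $c$-th basis vector. It is almost surely unique because $n>p$.

\section{Equivalence of the SVM and a reweighted discriminant}\label{sec:equiv}

Given $\lambda\ge0$ and weights $b=(b_1,b_2,b_3)$, let $H=H(\lambda,b)$ have rows
\begin{equation}\label{eq:H}
h_c=\frac{(\Sigma+\lambda I)^{-1}}{p\,\tau_1(\lambda)}\sum_{i=1}^n r_{ci}x_i,
\qquad
r_{ci}=\begin{cases}
b_1,& y_i=t_i=c,\\
b_2,& y_i=c\ne t_i,\\
-b_3,& t_i=c\neq y_i,\\
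0,&\text{otherwise.}
\end{cases}
\end{equation}
This matrix depends on the true classes, so it is a description and not an algorithm. Define
\begin{equation}\label{eq:moments}
\beta=\alpha[(1-\eta)b_1-\eta b_3],\qquad
D=\beta+\alpha\eta b_2,\qquad
V=\alpha[(1-\eta)b_1^2+\eta b_2^2+\eta b_3^2].
\end{equation}
We select $\lambda$ and $b$ through the following system in $(\lambda,a,s)\in(0,\infty)^3$, in which $\tau_\ell$ and $\rho_\ell$ are evaluated at $\lambda$:
\begin{equation}\label{eq:system}
\begin{gathered}
\tau_1s=\rho_1\beta,\qquad \tau_1^2a^2=\rho_2\beta^2+\tau_2V,\qquad \tau_1a=D,\\
\text{where } b=\big(1+a-s,\ 1+a,\ (s-a)_+\big).
\end{gathered}
\end{equation}
Finally, put
\begin{equation}\label{eq:Phi}
A(\lambda)=\frac{(1-\eta)\alpha\rho_1}{\tau_1},\qquad
\Phi(\lambda)=\frac{\alpha\eta}{\tau_1}+\frac1{(1-\eta)\rho_1},\qquad
\Gamma=\frac{A(0)}{1+A(0)}\,\Phi(0).
\end{equation}

\begin{theorem}\label{thm:equiv}
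Let Assumptions~\ref{as:scale} and~\ref{as:means} hold. If $\Gamma<1$, then \eqref{eq:system} has a solution. For any solution, w.h.p.\ the data are separable and
\[
\|\Wsvm-H\|_F=o(\|H\|_F).
\]
Moreover, the test margin of $\Wsvm$ converges to $s-a$ in probability, jointly over the training and test data. If $\Gamma>1$, then w.h.p.\ the data are not separable.
\end{theorem}

The system has a direct interpretation. The first two equations say that, on a fresh sample, $H$ gives score $s$ to the true class and score $a$ to its best competitor. On training sample $i$, the sample's own term in \eqref{eq:H} adds about $r_{ci}$ to the score of class $c$. The weights are the ones that raise the observed label to $1+a$ and leave all other classes at or below $a$. A mislabeled sample gets no help from the signal, so it needs the larger weight $b_2=b_1+s$. The third equation fixes the ridge parameter, which arises although training has no explicit penalty.

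\section{Conditions for benign overfitting}\label{sec:benign}

\subsection{The multiclass SVM}

The sign of $s-a$ can be found without solving \eqref{eq:system}. The function $\Phi$ increases strictly to infinity. When $\Phi(0)<1$, let $\lambda_*$ be the root of $\Phi(\lambda)=1$, and set
\[
\Psi=\bigg[\frac{\rho_2}{\rho_1^2}+\frac{\alpha\tau_2}{\tau_1^2}\cdot\frac{1-\eta+\eta(1+A)^2}{A^2}\bigg]_{\lambda=\lambda_*}.
\]

\begin{theorem}\label{thm:benign}
Let Assumptions~\ref{as:scale} and~\ref{as:means} hold, with $\Gamma<1$. Then, in probability,
\[
\Err(\Wsvm)\to
\begin{cases}
0,&\text{if }\Phi(0)<1\text{ and }\Psi<1,\\
1,&\text{if }\Phi(0)\ge1,\text{ or if }\Phi(0)<1\text{ and }\Psi>1.
\end{cases}
\]
\end{theorem}

\begin{corollary}[Isotropic noise]\label{cor:iso}
Let $\Sigma=I$, $A=(1-\eta)\alpha\rho$ and $\Phi_0=\alpha\eta+\frac1{(1-\eta)\rho}$. Then w.h.p.:
\begin{enumerate}
\item if $\Phi_0<\frac{A}{1+A}$, the SVM fits all labels and has error $o(1)$;
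\item if $\frac{A}{1+A}<\Phi_0<\frac{1+A}{A}$, the SVM fits all labels and has error $1-o(1)$;
\item if $\Phi_0>\frac{1+A}{A}$, the data are not separable.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\rho_\ell=\rho\tau_\ell$ and $\tau_2=\tau_1^2$. So $A(\lambda)=A$, and the expression defining $\Psi$ equals $\Phi_0(1+A)/A$ at every $\lambda$. Apply Theorems~\ref{thm:equiv} and~\ref{thm:benign}.
\end{proof}

The first case is condition \eqref{eq:intro}. We note three consequences for $\eta>0$.

First, the dimension can be very small. Take $p=\lceil\log^4k\rceil$, random means, $\eta=1/4$, $\rho=4$ and $\alpha=2/3$. Then $A=2$ and $\Phi_0=1/2$. The SVM fits a training set in which a quarter of the labels are wrong, and its error vanishes, with $p\sim\log^4n$.

Second, both boundaries approach $\alpha\eta=1$ as $\rho\to\infty$ with $\alpha$ fixed. For a large enough $\rho$, overfitting is therefore benign at any fixed factor above the separability threshold $kp\approx2\eta n\log k$.

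Third, the minimum of $(1+A)(1+\eta A)/A$ over $A>0$ is $(1+\sqrt\eta)^2$. Hence the first case occurs for some $\alpha$ exactly when
\[
\rho>\frac{1+\sqrt\eta}{1-\sqrt\eta}.
\]
The benign values of $\alpha$ then form a bounded interval. As the sample size grows, the limiting error goes from $1$ to $0$ and back to $1$ while the data are still separable.

\subsection{Comparison with the squared loss}

\begin{theorem}\label{thm:ls}
Under Assumptions~\ref{as:scale} and~\ref{as:means}, $\Err(\Wls)$ tends in probability to $0$ if $1/\rho+\alpha/A(0)^2<1$, and to $1$ if $1/\rho+\alpha/A(0)^2>1$.
\end{theorem}

For $\Sigma=I$, least squares succeeds when $(1-\eta)(\rho-1)A>1$, whereas the SVM needs $(1-\eta)(\rho-1)A>1+\eta A(2+A)$. The two conditions agree for clean labels, and label noise favors least squares.

With anisotropic noise, either loss can win. Let $\eta=1/2$ and $k=o(p)$. Take orthogonal means with $\|\mu_c\|^2=140L$, and let $\Sigma$ equal $35$ on their span and $1$ on its complement. Then $\nu=\delta_1$ and $\pi=4\delta_{35}$.
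\begin{itemize}
\item At $\alpha=1/10$ we have $\lambda_*=7$ and $\Psi=69/160$, while $1/\rho+\alpha/A(0)^2=11/4$. So $\Err(\Wsvm)\to0$ and $\Err(\Wls)\to1$.
\item At $\alpha=1$ we have $\Gamma=2/3$ and $\Phi(0)=1$, while $1/\rho+\alpha/A(0)^2=1/2$. So $\Err(\Wsvm)\to1$ and $\Err(\Wls)\to0$.
\end{itemize}

\subsection{Arbitrary separating classifiers}

The next result separates the cost of fitting the noise from the cost of maximizing the margin. The classifier may depend on the means and on the true classes.

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{as:scale} and~\ref{as:means} hold with $\eta>0$, and put $\Lambda=\alpha\eta+1/\rho$. If $\Lambda<1$, then w.h.p.\ some separating $W$ has $\Err(W)=o(1)$. If $\Lambda>1$, then w.h.p.\ every separating $W$ has $\Err(W)=1-o(1)$.
\end{theorem}

Note that $\Lambda<\Phi(0)$. In the region $\Lambda<1\le\Phi(0)$ a benign separating classifier exists, but the SVM fails whatever the measures $\nu$ and $\pi$ are.

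\section{Proofs of main results}\label{sec:proofs}

\noindent\textbf{Argument sketch.}
A small correction makes $H$ feasible, which bounds the SVM objective from above. For the matching lower bound we compare two linear functionals of $W$ with the Gaussian width of its rows. Proposition~\ref{prop:key} bounds one from below, and Lemma~\ref{lem:cover} bounds the other from above. The third equation in \eqref{eq:system} makes the width cancel, and strong convexity gives $\Wsvm\approx H$.

Closeness in Frobenius norm does not by itself control a maximum over $k$ scores, since a few rows could be large. A second use of Proposition~\ref{prop:key} bounds the width of $\Wsvm$ and shows that such rows do no harm.

We use standard tools from \cite{Ver18,BLM13}: Bernstein's inequality, bounds on singular values of Gaussian matrices, Gaussian concentration, the Poincar\'e and isoperimetric inequalities, the Sudakov--Fernique inequality, and Sudakov minoration.

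\subsection{Notation and auxiliary lemmas}

\paragraph{Whitening.}
From now on, replace $x$, $\mu_c$ and $w_c$ by $\Sigma^{-1/2}x$, $\Sigma^{-1/2}\mu_c$ and $\Sigma^{1/2}w_c$. Scores are unchanged, and Frobenius norms change by bounded factors. We now have
\[
x_i=\mu_{t_i}+z_i,\qquad \|\mu_c\|^2=(\rho+o(1))L,\qquad \zeta:=\max_{c\neq j}|\mu_c^T\mu_j|=o(1).
\]
Define
\[
\ip{W}{W'}=\frac Lk\tr(WW'^T),\qquad \ip{W}{W'}_*=\ip{W}{W'\Sigma^{-1}}.
\]
The SVM minimizes $\ip WW_*$. The matrix \eqref{eq:H} becomes $H=GK$, where $K=R_\lambda/\tau_1$ and $G$ has rows
\[
g_c=\frac{b_0}{L}\mu_c+\frac1p\sum_ir_{ci}x_i .
\]
Here $b_0=0$, except in the proof of Theorem~\ref{thm:any}, where $b_0$ is also added to $\beta$. Both $\|K\|$ and $\|K^{-1}\|$ are bounded.

\paragraph{Width.}
Put $M_W(z)=\max_cw_c^Tz$ and $\omega(W)=\E M_W(z)$ for $z\sim\gamma$. Call $W$ \emph{centered} if $\sum_cw_c=0$. Subtracting the average row preserves margins and reduces $\ip WW_*$, so $\Wsvm$ is centered. For centered $W$ we have $M_W(z)\ge(w_c^Tz)_+$, and taking expectations gives
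\begin{equation}\label{eq:rows}
\max_c\|w_c\|\le\sqrt{2\pi}\,\omega(W)\le3\,\omega(W).
\end{equation}

\paragraph{Label counts.}
Let $I_1$ and $I_2$ be the sets of correctly and wrongly labeled samples, and put $\eta_1=1-\eta$ and $\eta_2=\eta$. Let $n_{cj}=|\{i:y_i=c,\ t_i=j\}|$. Bernstein's inequality and a union bound give, w.h.p.,
\begin{equation}\label{eq:counts}
\begin{gathered}
n_{cc}=(1-\eta+o(1))m,\qquad \sum_{j\ne c}n_{cj}=(\eta+o(1))m,\qquad \sum_{j\neq c}n_{jc}=(\eta+o(1))m,\\
\max_{c\ne j}n_{cj}=O(m/k+L)=o(m/L).
\end{gathered}
\end{equation}
Let $J_c=\{i:y_i=c\text{ or }t_i=c\}$. The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Reweighted discriminants]\label{lem:ref}
Fix $\lambda\ge0$ and any weights. Define $s$ and $a\ge0$ by the first two equations in \eqref{eq:system}, and suppose $a>0$. W.h.p.\ the following hold for all $c\ne j$.
\begin{enumerate}
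\item[(a)] We have $h_c^T\mu_c=s+o(1)$, $h_c^T\mu_j=o(1)$, and
\[
L\|h_c\|^2=a^2+o(1),\qquad L^2h_c^Th_j=o(1),\qquad Lh_c^Tg_c=\beta s+V+o(1).
\]
\item[(b)] There is a matrix $\widetilde H$ with $\|\tilde h_c-h_c\|=o(L^{-1/2})$ such that
\[
\tilde h_c^Tx_i=s\mathbf 1\{t_i=c\}+r_{ci}+o(1)\quad(i\in J_c),\qquad
\tilde h_c^Tx_i\le a+o(1)\quad(i\notin J_c).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Test margin]\label{lem:test}
Let $H$ satisfy Lemma~\ref{lem:ref}(a). Suppose that $\|W-H\|_F^2=o(k/L)$, $\max_c\|w_c\|=O(1)$ and $\omega(W)\le a+o(1)$. Then the test margin of $W$ tends to $s-a$ in probability. All three hypotheses hold if $\max_c\|w_c-h_c\|=o(L^{-1/2})$.
\end{lemma}

\begin{lemma}[Soft covering]\label{lem:cover}
Fix $a,\delta>0$. Suppose that $\|v_c\|^2\le(a^2+o(1))L$ and $v_c^Tv_j=o(1)$ for $c\ne j$. Then, uniformly over $T\subseteq[k]$ with $|T|\ge\delta k$ and over all vectors $w_c$,
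\[
\frac1{|T|}\sum_{c\in T}w_c^Tv_c\le(a+o(1))\,\E\max_{c\in T}w_c^Tz+o(1)\max_{c\in T}\|w_c\|.
\]
\end{lemma}

Take $v_c=Lh_c$ and $T=[k]$, and use \eqref{eq:rows}. W.h.p., every centered $W$ then satisfies
\begin{equation}\label{eq:upper}
\ip WH\le(a+o(1))\,\omega(W).
\end{equation}

\begin{lemma}[Few large offsets]\label{lem:bessel}
If $\zeta\|w\|^2\le\epsilon^2/2$, then at most $O(L\|w\|^2/\epsilon^2)$ classes $t$ satisfy $|w^T\mu_t|>\epsilon$.
\end{lemma}

\begin{proof}
Suppose there are $N$ such classes. Sum their means with the signs of $w^T\mu_t$ and apply Cauchy--Schwarz. This gives $N^2\epsilon^2\le\|w\|^2(N\max_t\|\mu_t\|^2+N^2\zeta)$.
\end{proof}

\subsection{A key inequality for all separating classifiers}

\begin{proposition}\label{prop:key}
W.h.p.\ the following holds simultaneously for all $\kappa\ge0$, all centered $W$ with margin $\kappa$, all $T\subseteq[k]$ and $j\in\{1,2\}$:
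\[
\frac1n\sum_{i\in I_j:\,y_i\in T}w_{y_i}^Tx_i\ge\Big(\frac{\eta_j|T|}{k}-o(1)\Big)\big(\kappa+\omega(W)\big).
\]
\end{proposition}

Uniform convergence does not apply directly, because $W$ has $kp\asymp n\log k$ parameters. We first show that a small fraction of the rows accounts for the maximum score.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\|w_c\|\le R$ for all $c$, and let $N>2$, $\theta\in\R$ and $\epsilon>0$. There is a set $F\subseteq[k]$ with $|F|\le N$ such that
\[
\gamma(M_W>\theta+2\epsilon)\le\gamma\Big(\max_{c\in F}w_c^Tz>\theta\Big)+\frac kN\exp\Big(-\frac\epsilon R\,Q^{-1}(1/N)\Big).
\]
\end{lemma}

\begin{proof}
Let $U_c=\{z:w_c^Tz>\theta+\epsilon\}$. Start with $F$ empty. While some $c$ satisfies $\gamma(U_c\setminus\bigcup_{j\in F}U_j)\ge1/N$, add it to $F$. This stops after at most $N$ steps. Now let
\[
B_c=\Big\{z:\ w_c^Tz>\theta+2\epsilon,\ \max_{j\in F}w_j^Tz\le\theta\Big\},\qquad r=\epsilon/R,\qquad u=Q^{-1}(1/N).
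\]
The $r$-neighborhood of $B_c$ lies in $U_c\setminus\bigcup_{j\in F}U_j$, so its measure is below $Q(u)$. By Gaussian isoperimetry, the $r$-neighborhood of a set of measure $Q(v)$ has measure at least $Q(v-r)$. Hence
\[
\gamma(B_c)\le Q(u+r)\le e^{-ur}Q(u)=e^{-ur}/N.
\]
Summing over $c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The case $W=0$ is trivial. Otherwise scale $W$ and $\kappa$ so that $\omega(W)=1$. By \eqref{eq:rows}, the rows have norm at most $3$. Put $f_i=w_{y_i}^Tx_i-(1-1/k)\kappa$. Summing the margin constraints of sample $i$ and using centering gives $f_i\ge0$. Also $f_i\ge\max_{c\ne y_i}w_c^Tx_i$.

\smallskip\noindent\textbf{Step 1: Uniform convergence for small unions.}
Consider the events $\{i\in I_j,\ y_i\in T,\ z_i\in U\}$, where $U$ is a union of at most $k/L^3$ open halfspaces. By Sauer's lemma, the growth function $\mathcal S$ of this class satisfies
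\[
\log\mathcal S(n)=O\big(k+(k/L^3)\,p\log(en/p)\big)=O(n/L).
\]
The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL96} bounds the probability of a uniform deviation larger than $\epsilon$ by $8\mathcal S(n)e^{-n\epsilon^2/32}$. So w.h.p.\ every such event has empirical frequency $\eta_j(|T|/k)\gamma(U)+o(1)$.

\smallskip\noindent\textbf{Step 2: Comparison of tails.}
Fix $\epsilon>0$ and let $\theta\ge0$. Apply Lemma~\ref{lem:thin} at level $\theta+\epsilon$ with $N=k/L^3$. Since $Q^{-1}(1/N)\sim\sqrt L$, its error term is $o(1)$. The set $U=\{z:\max_{c\in F}w_c^Tz>\theta+\epsilon\}$ therefore satisfies
\[
\gamma(U)\ge\gamma(M_W>\theta+3\epsilon)-o(1).
\]
Discard sample $i$ if $y_i\in F$, or if $|w_c^T\mu_{t_i}|>\epsilon$ for some $c\in F$. By \eqref{eq:counts} and Lemma~\ref{lem:bessel}, this discards $O(m|F|L/\epsilon^2)=o(n)$ samples. Every remaining sample with $z_i\in U$ has $f_i>\theta$. By Step 1, uniformly in $W$, $T$ and $\theta$,
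\[
\frac1n\big|\{i\in I_j:y_i\in T,\ f_i>\theta\}\big|\ge\frac{\eta_j|T|}{k}\,\gamma(M_W>\theta+3\epsilon)-o(1).
\]

\smallskip\noindent\textbf{Step 3: Integration.}
The Poincar\'e inequality gives $\E M_W^2\le10$. Since $(u-1/\epsilon)_+\le\epsilon u^2/4$,
\[
\int_0^{1/\epsilon}\gamma(M_W>\theta+3\epsilon)\,d\theta\ge\E M_W-3\epsilon-\E(M_W-1/\epsilon)_+\ge1-6\epsilon.
\]
Integrate the conclusion of Step 2 over $[0,1/\epsilon]$ and use $f_i\ge0$. This yields
\[
\frac1n\sum_{i\in I_j:\,y_i\in T}f_i\ge\frac{\eta_j|T|}{k}-6\epsilon-o(1).
\]
Add back $(1-1/k)\kappa$ to each term, count the terms with \eqref{eq:counts}, and let $\epsilon\to0$ slowly.
\end{proof}

Suppose now that $b_0=0$, $b_1\ge0$ and $b_2\ge b_3\ge0$. We have $\ip WG=\frac L{kp}\sum_i\sum_cr_{ci}w_c^Tx_i$. For $i\in I_1$ the inner sum is $b_1w_{y_i}^Tx_i$. For $i\in I_2$ it is at least $(b_2-b_3)w_{y_i}^Tx_i+b_3\kappa$, by the margin constraint against $t_i$. So w.h.p.\ every centered $W$ with margin $\kappa\ge0$ satisfies
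\begin{equation}\label{eq:lower}
\ip WG\ge(D-o(1))\big(\kappa+\omega(W)\big)+\alpha\eta b_3\kappa.
\end{equation}

\subsection{The scalar system}

For weights of the form $b=(\kappa+a-s,\ \kappa+a,\ (s-a)_+)$, we have $b_3(s-b_3)=b_3a$. Expanding \eqref{eq:moments} then gives
\begin{equation}\label{eq:identity}
\beta s+V=(\kappa+a)D+\alpha\eta b_3\kappa.
\end{equation}

\begin{lemma}\label{lem:scalar}
If $\Gamma<1$, then \eqref{eq:system} has a solution. It can be chosen with $s>a$ in the first case of Theorem~\ref{thm:benign}, and with $s<a$ in the second.
\end{lemma}

\begin{proof}
We normalize $a$ to $1$ and let the margin vary. For $\lambda\ge0$, define continuous functions $\bar s>0$ and $\kappa$ by
\[
\bar s\,\Phi+\frac{\alpha\eta^2(\bar s-1)_+}{(1-\eta)\tau_1}=1,\qquad
\kappa=\bar s\Big(1+\frac1A\Big)+\frac{\eta(\bar s-1)_+}{1-\eta}-1.
\]
Then $\bar s-1$ has the sign of $1-\Phi$. For the weights $(\kappa+1-\bar s,\ \kappa+1,\ (\bar s-1)_+)$, substitution gives $\beta=\tau_1\bar s/\rho_1$ and $D=\tau_1$. With these weights, put
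\[
N(\lambda)=(\rho_2\beta^2+\tau_2V)/\tau_1^2.
\]
If $\lambda>0$, $\kappa(\lambda)>0$ and $N(\lambda)=1$, then $(\lambda,1/\kappa,\bar s/\kappa)$ solves \eqref{eq:system}, by homogeneity.

Where $\Phi\le1$ we have $\bar s\ge1$, so $\kappa>0$. Where $\Phi>1$ we have $\kappa=(1+1/A)/\Phi-1$. Hence $\Gamma<1$ implies $\kappa(0)>0$. As $\lambda\to\infty$, both $\tau_1$ and $\rho_1$ are of order $1/\lambda$, so $\kappa\to-1$. Let $\lambda_1>0$ be the first zero of $\kappa$.

By \eqref{eq:identity}, $N(0)=\beta\bar s+V\ge1+\kappa(0)>1$. At $\lambda_1$ we have $\rho_2<\rho_1$ and $\tau_2<\tau_1$, so \eqref{eq:identity} gives
\[
N(\lambda_1)<(\beta\bar s+V)/\tau_1=1.
\]
Thus $N=1$ somewhere in $(0,\lambda_1)$. If $\Phi(0)\ge1$, then $\bar s<1$ at this root.

If $\Phi(0)<1$, then $\lambda_*\in(0,\lambda_1)$. At $\lambda_*$ we have $\bar s=1$ and $\kappa=1/A$, so $N(\lambda_*)=\Psi$. If $\Psi<1$, there is a root of $N=1$ in $(0,\lambda_*)$, where $\bar s>1$. If $\Psi>1$, there is one in $(\lambda_*,\lambda_1)$, where $\bar s<1$.
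\end{proof}

\subsection{Proofs of Theorems~\ref{thm:equiv} and~\ref{thm:benign}}

Suppose $\Gamma<1$, and fix any solution of \eqref{eq:system}. Since $s>0$, we have $\beta>0$ and hence $b_1>0$. It follows that $0\le b_3<1<b_2$, so \eqref{eq:lower} applies.

\smallskip\noindent\textbf{Step 1: A feasible point.}
We have $s+b_1=b_2=1+a$ and $s-b_3\le a$. By Lemma~\ref{lem:ref}(b), $\widetilde H$ gives every observed label the score $1+a+o(1)$ and every other class at most $a+o(1)$. Thus $(1+o(1))\widetilde H$ has margin $1$. The data are separable, and $W=\Wsvm$ satisfies
\begin{equation}\label{eq:norm}
\ip WW_*\le\ip HH_*+o(1)=O(1).
\end{equation}
In particular $\ip WG=O(1)$. Since $D>0$, inequality \eqref{eq:lower} shows that $\omega:=\omega(W)=O(1)$.

\smallskip\noindent\textbf{Step 2: The width cancels.}
The identity $(\lambda\Sigma^{-1}+I)K=I/\tau_1$ gives, for every matrix $W'$,
\begin{equation}\label{eq:resolvent}
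\lambda\ip{W'}H_*=\ip{W'}G/\tau_1-\ip{W'}H.
\end{equation}
By Lemma~\ref{lem:ref}(a) and \eqref{eq:identity},
\begin{equation}\label{eq:HG}
\ip HH=a^2+o(1),\qquad \ip HG=(1+a)D+\alpha\eta b_3+o(1).
\end{equation}
Since $D=\tau_1a$, taking $W'=H$ in \eqref{eq:resolvent} yields $\lambda\ip HH_*=(D+\alpha\eta b_3)/\tau_1+o(1)$. Taking $W'=W$ and using \eqref{eq:upper} and \eqref{eq:lower} yields
\[
\lambda\ip WH_*\ge\frac{D+\alpha\eta b_3}{\tau_1}+\Big(\frac D{\tau_1}-a\Big)\omega-o(1)=\lambda\ip HH_*-o(1).
\]
Together with \eqref{eq:norm} and $\lambda>0$, this gives $\ip{W-H}{W-H}_*=o(1)$. Equivalently, $\|W-H\|_F^2=o(k/L)=o(\|H\|_F^2)$.

\smallskip\noindent\textbf{Step 3: The test margin.}
By Step 2, $\ip WG=\ip HG+o(1)$. Comparing \eqref{eq:lower} with \eqref{eq:HG} gives $\omega\le a+o(1)$. The rows of $W$ are bounded by \eqref{eq:rows}. Lemma~\ref{lem:test} now shows that the test margin tends to $s-a$. Choosing the solution as in Lemma~\ref{lem:scalar} proves Theorem~\ref{thm:benign}.

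\smallskip\noindent\textbf{Step 4: Non-separability.}
Suppose $\Gamma>1$. Take $\lambda=0$ and $b=(1/(1+A(0)),1,0)$. Then $H=G$, and direct calculation gives
\[
D=\rho\beta^2+V=\alpha\eta+\frac{\alpha(1-\eta)}{1+A(0)}=\Gamma.
\]
A separating matrix could be centered and scaled to have width $1$. Inequalities \eqref{eq:lower} with $\kappa=0$ and \eqref{eq:upper} would then give $\Gamma-o(1)\le\ip WG\le\sqrt\Gamma+o(1)$. This is impossible for large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Least squares commutes with whitening. Let $X=[x_1,\dots,x_n]$. By \eqref{eq:counts} and Gershgorin's theorem, the matrix $[\mu_{t_1},\dots,\mu_{t_n}]$ has squared operator norm $O(m(L+k\zeta))=o(n)$. Since $p=o(n)$, it follows that $\|XX^T/n-I\|=o(1)$ w.h.p.

Take $\lambda=0$ and $b=(1,1,0)$. Row $c$ of $(n/p)\Wls$ equals $(XX^T/n)^{-1}h_c$, which is within $o(L^{-1/2})$ of $h_c$. Here $s=A(0)$ and $a^2=A(0)^2/\rho+\alpha$. Lemma~\ref{lem:test} finishes the proof. \qed

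\subsection{Proof of Theorem~\ref{thm:any}}

Throughout this proof $\lambda=0$, $b_0=1/\rho$ and $b_1=b_3=0$. Then $s=1$ and $a^2=1/\rho+\alpha\eta b_2^2$.

\smallskip\noindent\textbf{Existence.}
If $\Lambda<1$, choose $b_2>1$ such that $a<1$, and consider $\widetilde H$. Up to $o(1)$, a correct label scores $1$ against competitors scoring at most $a$. A wrong label scores $b_2$ against competitors scoring at most $1$. So $\widetilde H$ separates the data. By Lemma~\ref{lem:test}, its test margin tends to $1-a>0$.

\smallskip\noindent\textbf{Impossibility.}
Let $\Lambda>1$ and take $b_2=1$, so that $a^2=\Lambda$. Fix $\delta,r>0$. Suppose that $W$ separates the data and $\Err(W)\le1-2\delta$. Center and scale it so that $\omega(W)=1$.

At least $\delta k$ classes are classified correctly with conditional probability at least $\delta$. By Sudakov minoration, the rows of $W$ are covered by $e^{O(1/r^2)}$ balls of radius $r$ centered at rows. So there are a row $\bar w$ and a set $T$ of such classes, with $|T|\ge\delta e^{-O(1/r^2)}k$, for which the vectors $d_c=w_c-\bar w$, $c\in T$, have norm at most $r$. Put
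\[
\omega_T=\E\max_{c\in T}d_c^Tz=\E\max_{c\in T}w_c^Tz\in[0,1].
\]
The averages of $\mu_c$ and of $Lh_c$ over $T$ both have norm $o(1)$, because the pairwise inner products are $o(1)$ and $L/|T|\to0$.

For $t\in T$, the function $z\mapsto\max_{c\in T}(d_c-d_t)^T(\mu_t+z)$ is $2r$-Lipschitz and vanishes with probability at least $\delta$. Its variance is at most $4r^2$, so its mean is at most $2r/\sqrt\delta$. Average over $t\in T$ and use the convexity of $\mu\mapsto\E\max_{c\in T}d_c^T(\mu+z)$. This gives
\[
\frac1{|T|}\sum_{t\in T}d_t^T\mu_t\ge\omega_T-\frac{2r}{\sqrt\delta}-o(1).
\]
Next write $Lh_c=\mu_c/\rho+v_c'$, where $v_c'=\frac Lp\sum_{i\in I_2:\,y_i=c}x_i$. Proposition~\ref{prop:key} shows that the average of $w_c^Tv_c'$ over $T$ is at least $\alpha\eta-o(1)$. The same holds for $d_c^Tv_c'$, because $\|\bar w\|\le3$ and the average of $v_c'$ has norm $o(1)$. Lemma~\ref{lem:cover} now yields
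\[
\alpha\eta+\frac{\omega_T-2r/\sqrt\delta}{\rho}-o(1)\le\frac1{|T|}\sum_{c\in T}Ld_c^Th_c\le\sqrt\Lambda\,\omega_T+o(1).
\]
Hence $\alpha\eta\le(\sqrt\Lambda-1/\rho)_++2r/(\rho\sqrt\delta)+o(1)$. But $\Lambda>1$ and $\eta>0$ imply $(\sqrt\Lambda-1/\rho)_+<\alpha\eta$. A small enough $r$ gives a contradiction. Since $\delta$ was arbitrary, the theorem follows. \qed

\section{Conclusion and future work}

With many classes, benign overfitting under cross-entropy is governed by the number of parameters $kp$ relative to $n\log k$. It can occur far below the dimension at which least squares can interpolate. There the SVM is a reweighted ridge discriminant, and its success is decided by an explicit inequality that differs from the one for squared loss.

Our results are limits at fixed $\alpha$ and $\rho$. They do not decide the boundary cases $\Gamma=1$ and $\Psi=1$, and they give no rates. We expect convergence to be slow, since it is driven by maxima of $k$ Gaussians. It remains open to treat unbounded condition numbers, imbalanced classes, structured label noise and non-Gaussian features. The last of these needs a replacement for the isoperimetric step in Lemma~\ref{lem:thin}.

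\appendix

\section{Proofs of auxiliary lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:ref}}

Condition on classes and labels that satisfy \eqref{eq:counts}. Let $Z=[z_1,\dots,z_n]$ and $r_c=(r_{ci})_{i\le n}$. Recall that $m/p=(\alpha+o(1))/L$ and $p/L^3\to\infty$.

\paragraph{Part (a).}
Write $g_c=\bar g_c+\xi_c$, with $\xi_c=Zr_c/p$ and $\bar g_c=L^{-1}\sum_tP_{ct}\mu_t$. By \eqref{eq:counts}, for $c\ne j$,
\begin{gather*}
P_{cc}=\beta+o(1),\qquad P_{cj}=Lb_2n_{cj}/p=o(1/L),\qquad \textstyle\sum_t|P_{ct}|=O(1),\\
\|r_c\|^2/p=(V+o(1))/L,\qquad r_c^Tr_j/p=-b_2b_3(n_{cj}+n_{jc})/p=o(L^{-2}).
\end{gather*}
Let $\ell\in\{1,2\}$. Assumption~\ref{as:means} gives
\[
\bar g_c^TK^\ell\mu_c=\beta\rho_\ell/\tau_1^\ell+o(1),\qquad \bar g_c^TK^\ell\mu_j=o(1/L).
\]
Expanding the second factor in the means, we obtain
\[
L\bar g_c^TK^\ell\bar g_c=\beta^2\rho_\ell/\tau_1^\ell+o(1),\qquad \bar g_c^TK^\ell\bar g_j=o(L^{-2}).
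\]
For the terms with noise, allow $c=j$. The variable $\xi_c^TK^\ell\mu_j$ is a centered Gaussian of variance $O(1/p)$. W.h.p.\ all $k^2$ of them are $O(\sqrt{L/p})=o(1/L)$, and hence $\xi_c^TK^\ell\bar g_j=o(L^{-2})$.

In the eigenbasis of $K$, the form $\xi_c^TK^\ell\xi_j$ is a sum of $p$ independent terms of sub-exponential norm $O(m/p^2)$. Its mean is $r_c^Tr_j\tr(K^\ell)/p^2$. By Bernstein's inequality, w.h.p.\ all deviations from the means are $O(m\sqrt{pL}/p^2)=o(L^{-2})$. Adding the terms gives
\[
Lg_c^TK^\ell g_c=(\rho_\ell\beta^2+\tau_\ell V)/\tau_1^\ell+o(1),\qquad L^2g_c^TK^\ell g_j=o(1)\quad(c\neq j).
\]
Since $h_c=Kg_c$, these estimates prove (a).

\paragraph{Part (b).}
Define $\varepsilon_c\in\R^n$ by
\[
\varepsilon_{ci}=h_c^Tz_i-r_{ci}\quad(i\in J_c),\qquad
\varepsilon_{ci}=\big(h_c^Tz_i-\sqrt L\,\|h_c\|\big)_+\quad(i\notin J_c).
\]
We first show that $\|\varepsilon_c\|=o(\sqrt m)$ for all $c$, w.h.p.

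On $J=J_c$, which has at most $3m$ elements, the vector $\varepsilon_c$ equals
\[
Z_J^TK\bar g_c+(Z_J^TKZ_J/p-I)(r_c)_J .
\]
The first term has independent centered Gaussian entries of variance $O(1/L)$. Its norm is $O(\sqrt{m/L})$ with probability at least $1-e^{-m}$. For the second term, recall that $\tr K/p\to1$. For fixed $\epsilon>0$ and a unit vector $v$, Bernstein's inequality gives $|v^TZ_J^TKZ_Jv/p-1|\le\epsilon$ outside an event of probability $e^{-\Omega(p)}$. Take a union bound over a $1/4$-net of size $9^{3m}=e^{o(p)}$ and over $c$. This gives $\|Z_J^TKZ_J/p-I\|=o(1)$, so the second term has norm $o(\sqrt m)$.

Off $J_c$, the $z_i$ are independent of $h_c$. A standard normal variable $g$ satisfies $\E(g-\sqrt L)_+^2\le e^{-L/2}=1/k$. Given $h_c$, this part of $\varepsilon_c$ therefore has expected norm at most $\sqrt m\|h_c\|$. Its norm is $\|h_c\|$-Lipschitz in these $z_i$. So it is at most $2\sqrt m\|h_c\|=O(\sqrt{m/L})$ with probability at least $1-e^{-m/2}$. A union bound over $c$ proves the claim.

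It remains to remove these errors. Let $q=\lfloor p/(64L)\rfloor$. Any fixed $q$ columns of $Z$ have all singular values in $[\sqrt p/2,3\sqrt p/2]$ with probability at least $1-2e^{-p/32}$. Since $\binom nq\le(en/q)^q\le e^{p/64}$ for large $k$, w.h.p.\ this holds for every choice of $q$ columns.

Split any $v\in\R^n$ into blocks $v^0,v^1,\dots$ of $q$ coordinates, in order of decreasing magnitude. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt q$, and so
\[
\|v\|\le\frac2{\sqrt p}\|Zv^0\|+\frac{\|v\|_1}{\sqrt q}\le\frac2{\sqrt p}\|Zv\|+\frac4{\sqrt q}\|v\|_1.
\]
This is an inequality between support functions. It says that the Euclidean unit ball of $\R^n$ lies in
\[
\{Z^T\Delta+u:\ \|\Delta\|\le2/\sqrt p,\ \|u\|_\infty\le4/\sqrt q\}.
\]
Hence there are vectors $\Delta_c$ with $\|\Delta_c\|=o(\sqrt{m/p})=o(L^{-1/2})$ and $\|Z^T\Delta_c-\varepsilon_c\|_\infty=o(\sqrt{m/q})=o(1)$. Put $\tilde h_c=h_c-\Delta_c$. Since $|\Delta_c^T\mu_t|=o(1)$ for all $t$, part (a) and the definition of $\varepsilon_c$ give (b). \qed

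\subsection{Proof of Lemma~\ref{lem:test}}

Let $d_c=w_c-h_c$. By Markov's inequality, there is a set $C$ of $(1-o(1))k$ classes on which $\|d_c\|=o(L^{-1/2})$. For distinct $c,j\in C$,
\[
L\|w_c\|^2=a^2+o(1),\qquad L\|w_c-w_j\|^2=2a^2+o(1).
\]
Fix $t\in C$ and let $M'(z)=\max_{c\in C\setminus\{t\}}w_c^Tz$. Sudakov--Fernique comparison with independent Gaussians gives $\E M'\ge a-o(1)$. The Poincar\'e inequality gives $\operatorname{Var}M'=O(1/L)$. Since $M'\le M_W$ and $\E M_W\le a+o(1)$, both $M'$ and $M_W$ converge to $a$ in $L^1$.

Fix $\epsilon>0$. By Lemma~\ref{lem:bessel}, the number of pairs $(c,t)$ with $|d_c^T\mu_t|>\epsilon$ is $O(L\|W-H\|_F^2/\epsilon^2)=o(k)$. So all but $o(k)$ classes $t$ lie in $C$ and satisfy $\max_c|d_c^T\mu_t|\le\epsilon$. For such $t$ and $x=\mu_t+z$, Lemma~\ref{lem:ref}(a) gives
\[
M'(z)-\epsilon-o(1)\le\max_{c\ne t}w_c^Tx\le M_W(z)+\epsilon+o(1).
\]
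Also $w_t^Tx$ has mean $s+o(1)$ and variance $O(1/L)$. Letting $\epsilon\to0$ proves the first assertion. The last one follows from $\omega(W)\le\sqrt L\max_c\|w_c\|$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Fix $\epsilon\in(0,1)$ and put $u_c=v_c/(a(1+\epsilon))$. Let $\tilde\gamma$ be the uniform mixture of $\mathcal N(u_c,I)$ over $c\in T$. Its density with respect to $\gamma$ is
\[
f(z)=\frac1{|T|}\sum_{j\in T}\exp\big(u_j^Tz-\|u_j\|^2/2\big),
\]
and its relative entropy is $\mathrm{KL}=|T|^{-1}\sum_{c\in T}\E\log f(u_c+z)$. We show that $\mathrm{KL}\to0$.

Write $f(u_c+z)=Y_1+Y_2$, where $Y_1$ is the term $j=c$. Then $\E Y_2\le\max_{j\ne c}e^{u_j^Tu_c}=1+o(1)$. Since $\log|T|=(1+o(1))L/2$,
\[
\E Y_1^\epsilon=|T|^{-\epsilon}e^{\epsilon(1+\epsilon)\|u_c\|^2/2}
\le\exp\Big(-\frac{\epsilon L}2\Big(\frac{\epsilon}{1+\epsilon}-o(1)\Big)\Big)\to0.
\]
For any $\theta>0$ we have $Y_1+Y_2\le(1+Y_1/\theta)(\theta+Y_2)$. Using $\log(1+u)\le u^\epsilon/\epsilon$ and Jensen's inequality,
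\[
\E\log(Y_1+Y_2)\le\frac{\E Y_1^\epsilon}{\epsilon\,\theta^\epsilon}+\log(1+\theta+o(1)).
\]
As $\theta$ is arbitrary, $\mathrm{KL}\to0$, uniformly in $T$.

Now let $M(z)=\max_{c\in T}w_c^Tz$, which is Lipschitz with constant $R=\max_{c\in T}\|w_c\|$. Gaussian concentration gives $\log\E_\gamma e^{\theta(M-\E_\gamma M)}\le\theta^2R^2/2$ for all $\theta>0$. The variational formula for relative entropy then gives $\E_{\tilde\gamma}M\le\E_\gamma M+R\sqrt{2\,\mathrm{KL}}$. On the other hand,
\[
\E_{\tilde\gamma}M\ge\frac1{|T|}\sum_{c\in T}\E\,w_c^T(u_c+z)=\frac1{a(1+\epsilon)|T|}\sum_{c\in T}w_c^Tv_c.
\]
Combine the two bounds and let $\epsilon\to0$ slowly. \qed

\end{document}
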